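# CoinSplit: Optimal Exponents for Randomized Gini Splits on Smooth Unimodal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Extremely Randomized Trees split a node at the best of $T$ random thresholds per feature. MABSplit accelerates this step by adaptive sampling, at a cost logarithmic in the number $n$ of data points when the impurity gaps are held fixed. We determine what is possible when the randomness of the thresholds is taken into account. Algorithms must have error at most $1/n$ on every dataset. Their cost is the expected number of points read on data from a fixed *regular* distribution: one with a continuous positive density and smooth, nondegenerate, unimodal Gini curves with distinct minima.

For fixed $T$, finding the best of the drawn thresholds costs $\tilde\Theta(n^{1/2})$. A forest, however, only needs a split with the correct distribution. We give an algorithm, CoinSplit, that samples this split without drawing a list of thresholds. It reads $\tilde O(n^{1/4})$ points for $T=1$ and $\tilde O(T^2n^{1/3})$ points for $T\ge2$. We prove that both bounds are optimal up to logarithmic factors on every regular distribution, the second for $T\le cn^{1/3}$. For a fixed, sufficiently large number of equally spaced bins with a random origin, we show that sampling brings no polynomial gain: the cost remains $\tilde\Theta(n^{1/2})$.

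## 1 Introduction

Training a forest consists largely of choosing splits. Extremely Randomized Trees (ExtraTrees) [1] simplify this choice by drawing thresholds at random and keeping the one with the lowest impurity. Even so, the usual implementation scans all $n$ points at the node.

Tiwari et al. [2] proposed MABSplit, which treats candidate splits as bandit arms and discards poor ones after a small sample. Given valid confidence intervals, it finds the best candidate with probability $1-1/n$, and a candidate with impurity gap $\Delta$ costs about $\Delta^{-2}\log n$ samples. They conclude that node splitting has logarithmic cost when the candidates are sufficiently heterogeneous. One of their applications is ExtraTrees with several random thresholds per feature.

With random thresholds the gaps are also random, and near ties dominate the expected cost. This suggests a lower bound of $\sqrt n$, which we prove for every algorithm that must find the winner among given thresholds. But the thresholds are internal randomness of the learner. Any procedure that returns a split with the same *distribution* is an equally good substitute, and such a procedure need not resolve any particular near tie. The limit on improving MABSplit for this task is therefore the cost of sampling the split.

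We determine this cost up to logarithmic factors. The table gives the optimal expected number of points read for Gini splits with error $1/n$ and fixed $T$. Each entry holds for every regular distribution (Section 2).

| Thresholds on each feature | Finding the winner | Sampling the winner |
|---|---|---|
| One uniform threshold (at least two features) | $\tilde\Theta(n^{1/2})$ | $\tilde\Theta(n^{1/4})$ |
| $T\ge2$ independent uniform thresholds | $\tilde\Theta(n^{1/2})$ | $\tilde\Theta(n^{1/3})$ |
| Randomly shifted grid, $T$ sufficiently large | $\tilde\Theta(n^{1/2})$ | $\tilde\Theta(n^{1/2})$ |

Thus the expected cost for ExtraTrees can be made polynomially smaller than that of any best-arm method applied to drawn thresholds, but it cannot be made logarithmic. The lower bounds hold even for algorithms that know the data distribution. Our algorithm does not need to know it.

The gain comes from the fact that a linear function of the dataset can be estimated without bias from a small sample. After $k$ points, a best-arm method is still undecided with probability about $k^{-1/2}$. Our algorithm continues only with a probability proportional to the *nonlinear* part of the remaining uncertainty. This part has size about $k^{-3/4}$ when different features compete, and $k^{-2/3}$ when two thresholds on one feature compete.

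### 1.1 Related work

**Adaptive node splitting.** Sequential split selection goes back to Hoeffding trees [3]. Recent work gives anytime-valid split tests [4] and space lower bounds for streams [5]. We know of no earlier bounds on the number of points needed to sample a randomized split. The closest lower bound is due to Zhang, Zou and Tse [6], who show that reproducing Monte Carlo multiple testing with $n$ simulations per test costs $\tilde\Theta(\sqrt n)$ per test. Our first column reflects the same near-tie phenomenon. Our main contribution is the second column.

**Sampling from subsamples.** Chen and Ghahramani [7] sample discrete variables by drawing Gumbel noise and then solving a best-arm problem. Seita et al. [8] instead let minibatch noise supply part of the randomness of an acceptance test, which is closer in spirit to our approach.

**Bernoulli factories.** A Bernoulli factory turns samples into a coin whose bias is a prescribed function of their law [9]. We borrow nested envelopes from Nacu and Peres [10], unbiased estimation of envelope increments from Łatuszyński et al. [11], and rejection sampling with coins as in [12]. Our target is a discontinuous function of a dataset, so its envelopes have to be certified from the sample. Our lower-bound lemma is an elementary second-order relative of Wolfowitz's sequential Cramér–Rao inequality [13], which Mendo [14] applied to factories.

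**Statistical rates.** The exponent $3/4$ is familiar from Bahadur's linearization of quantiles [15], which Blanchet, Glynn and Pei [16] exploit for unbiased estimation. The exponent $2/3$ comes from the cube-root behavior of split points [17, 18].

## 2 Preliminaries

A data point is $(x,y)$, with $x\in[0,1]^m$ and a label $y\in\{e_1,\dots,e_K\}$ written as a basis vector. We identify a dataset or sample with its empirical distribution, and write $R\varphi=\int\varphi\,dR$.

A split $a=(f,t)$ has two sides, $\{x_f<t\}$ and $\{x_f\ge t\}$. Let $\theta_R(E)$ be the vector of class proportions in $E$ under $R$, chosen arbitrarily in the simplex if $R(E)=0$. Define
$$\ell_{R,a}(x,y)=\|y-\theta_R(\text{side of }a\text{ containing }x)\|^2\in[0,2],\qquad \mu_R(a)=R\ell_{R,a}.$$
Then $\mu_R(a)$ is the weighted Gini impurity minimized in [2]. We say that $a$ *beats* $b$ under $R$ if $\mu_R(a)<\mu_R(b)$, with ties broken lexicographically.

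Each feature receives $T$ thresholds, independently of the other features, in one of two ways.

- **Independent thresholds:** $T$ independent uniform points of $[0,1]$. This is the ExtraTrees rule with known feature ranges. The original version [1] has $T=1$.
- **Shifted grid:** the points $(U+j)/T$ for $0\le j<T$, with $U$ uniform on $[0,1]$.

We assume $n,K,mT\ge2$. For a dataset $D$ of $n$ points, let $\Pi_D$ be the law of the winning candidate.

An *$\varepsilon$-solver* receives the candidates and returns the winner with probability at least $1-\varepsilon$, for every $D$ and every list of candidates. With valid confidence intervals, MABSplit is a $(1/n)$-solver. An *$\varepsilon$-sampler* returns a split whose law is within total variation distance $\varepsilon$ of $\Pi_D$, for every $D$. A solver run on freshly drawn candidates is a sampler.

Algorithms may read points adaptively, and $Q$ denotes the number read. The expectation $\mathbb EQ$ is over $D\sim P^n$, any random candidates, and the algorithm's own randomness.

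**Definition.** A distribution $P$ is *regular* if the following hold.

1. It has a continuous, strictly positive density on $[0,1]^m\times\{e_1,\dots,e_K\}$.
2. Each curve $t\mapsto\mu_P(f,t)$ is $C^2$ on $[0,1]$. Its derivative vanishes at exactly one point $t_f$, which is interior and has positive second derivative.
3. The minima $\mu_f^*=\mu_P(f,t_f)$ are distinct.

For example, let $K=2$, let $x$ be uniform, and let $\Pr(y=e_1\mid x)=\frac12+\sum_f\beta_f(x_f-\frac12)$. Suppose the $|\beta_f|$ are distinct and nonzero, with sum below 1. Then $\mu_P(f,t)=\frac12-\frac12\beta_f^2t(1-t)$, so $P$ is regular.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $P$, and hence on $m$ and $K$. They do not depend on $T$ unless $T$ is declared fixed. A tilde hides logarithmic factors.

For regular $P$, all the curves take the same value $\bar\mu$ at $t=0$ and $t=1$. Also $|\partial_t\mu_P(f,t)|\asymp|t-t_f|$, so
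$$\zeta_f(t)=\operatorname{sign}(t-t_f)\sqrt{\mu_P(f,t)-\mu_f^*}$$
is increasing and bi-Lipschitz.

## 3 CoinSplit

Consider independent thresholds. For a split $a$ and a feature $g$, let
$$\lambda_{a,g}(R)=\operatorname{Leb}\{s\in[0,1]:a\text{ beats }(g,s)\text{ under }R\}.$$
The density of $\Pi_D$ at $a=(f,t)$ is
$$T\,\lambda_{a,f}(D)^{T-1}\prod_{g\ne f}\lambda_{a,g}(D)^T.\tag{1}$$
We can therefore propose $a$ uniformly and accept it if $mT-1$ coins with these biases all land heads. The task is to flip a coin of bias $\lambda(D)=\lambda_{a,g}(D)$ cheaply.

### 3.1 Confidence sets for impurity differences

Define
$$d(S,R)=\sup_E\left|\sqrt{S(E)}-\sqrt{R(E)}\right|,$$
where $E$ ranges over the events $\{x_f\in I,\ y=e_j\}$ with $I$ an interval. If $a$ and $b$ use the same feature, let $M_S(a,b)$ be the $S$-mass of the points that they send to different sides. Otherwise let $M_S(a,b)=1$.

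**Lemma 1.** *Let $d(S,R)\le\sigma$ and $\Delta(a)=\mu_R(a)-\mu_S(a)$. For all splits $a,b$:*

1. $-32K\sigma^2\le\Delta(a)-(R-S)\ell_{S,a}\le0$;
2. $S(\ell_{S,a}-\ell_{S,b})^2\le260\,M_S(a,b)$;
3. $|\Delta(a)-\Delta(b)|\le\omega_S(a,b):=60K\sigma\big(\sqrt{M_S(a,b)}+\sigma\big)$.

*For a given pair $a,b$, the hypothesis is needed for at most $5K$ events $E$.*

Set $N=nmKT/\varepsilon$, $L=\log N$ and $\sigma_k=20\sqrt{L/k}$. A *pilot* $S$ is a sample of $k$ points drawn from $D$ with replacement. Its confidence set is $\mathcal B(S)=\{R:d(S,R)\le\sigma_k\}$.

### 3.2 Certificates

A *certificate* for $S$ is a function $\psi$ of one data point, together with a number $\eta\ge0$, such that
$$|\lambda(R)-R\psi|\le\eta\quad\text{for all }R\in\mathcal B(S).$$
We also require that either $\psi$ is a constant in $[0,1]$, or $R\psi\in[3\eta,1-3\eta]$ throughout $\mathcal B(S)$.

We construct one as follows, with $\sigma=\sigma_k$. Put
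$$H_R(s)=\mu_R(g,s)-\mu_R(a),\qquad\omega(s)=\omega_S(a,(g,s)).$$
Divide $[0,1]$ into $k$ closed cells of equal length. A cell is *positive* if $H_S>\omega$ throughout it, *negative* if $H_S<-\omega$ throughout it, and *undecided* otherwise. Let $p$ and $w$ be the total lengths of the positive and the undecided cells. The default certificate is $(\psi,\eta)=(p,w)$.

If the union of the undecided cells is disconnected, we try to improve on the default. Remove the longest gap from the convex hull of this union, leaving two closed intervals called *windows*. For each window $J=[s_0,s_1]$, start with $(\psi_J,\eta_J)=(0,|J|)$.

Suppose that $s_0$ and $s_1$ belong to decided cells of opposite signs. Let $\chi$ be the affine function that agrees with $H_S$ at $s_0$ and $s_1$, and let $\kappa$ be its slope. Set
$$\varphi=\ell_{S,(g,s_0)}-\ell_{S,a},\qquad \xi=\sup_J|H_S-\chi|+\omega_S((g,s_0),(g,s_1))+32K\sigma^2.$$
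If $\xi/|\kappa|<|J|$, replace the pair for $J$ by
$$\psi_J=\operatorname{Leb}\{s\in J:\chi(s)>0\}+\frac{\varphi-S\varphi}{|\kappa|},\qquad\eta_J=\frac{\xi}{|\kappa|}.\tag{2}$$

Finally, let $\psi$ be $\sum_J\psi_J$ plus the length of the positive cells outside the windows, and let $\eta=\sum_J\eta_J$. Use this pair in place of the default if
$$\eta<w\quad\text{and}\quad4\eta\le\min(p,\,1-p-w).\tag{3}$$

**Lemma 2.** *For $\varepsilon\le1/2$ and $400L\le k\le n$, this construction gives a certificate with $|\psi|\le4n$ and $\eta\le w$.*

### 3.3 Algorithmic details

Write $[\,\cdot\,]$ for truncation to $[0,1]$. The *envelopes* of a certificate are $\alpha=\psi-3\eta$ and $\beta=\psi+3\eta$, truncated to $[0,1]$ if $\psi$ is constant. Their difference $r=\beta-\alpha$ is always a constant. Primes refer to the newly computed certificate.

**Algorithm 1**

```text
CoinSplit(D, T, ε)
 1  repeat
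 2      draw a = (f,t) uniformly from {1,...,m} × [0,1]
 3      call Coin(a,f) T−1 times, and Coin(a,g) T times for each g ≠ f
 4  until every call in the round returns heads
 5  return a

Coin(a, g)
 6  (ψ,η) ← (1/2, 1/2)                                 // α = 0, r = 1
 7  for each power of two k with 400L ≤ k ≤ n, in increasing order
 8      draw a pilot S of size k and compute its certificate (ψ',η')
 9      if η' ≤ η/2
10          with probability 1 − r'/r
11              draw a fresh sample S' of size k
12              return a coin of bias [ S'(α' − α) / (r − r') ]
13          (ψ,η) ← (ψ',η')
14  read all of D and return a coin of bias [ (λ(D) − Dα) / r ]
```

All samples are drawn with replacement. The functions $H_S$ and $\omega$ are step functions with $O(k)$ pieces. Sorting and prefix sums therefore implement a stage in $O(k\log k)$ arithmetic operations, and line 14 in $O(n\log n)$.

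## 4 Analysis of the Algorithm

**Theorem 1.** *For independent thresholds and $0<\varepsilon\le1/2$, CoinSplit is an $\varepsilon$-sampler. If $P$ is regular, then with $L=\log(nmKT/\varepsilon)$,*
$$\mathbb EQ\lesssim\begin{cases}n^{1/4}L^{3/4}&\text{if }T=1,\\ T^2n^{1/3}L^{2/3}&\text{if }T\ge2.\end{cases}$$
*The expected number of arithmetic operations is larger by a factor of at most $O(\log n)$.*

Theorem 1 is proved in Appendix A. Correctness holds on every dataset, and regularity is used only to bound the cost. A coin survives stage $k$ with probability $O(\eta)$. Averaged over proposals, $\eta$ is $\tilde O(k^{-3/4})$ for $g\ne f$ and $\tilde O(k^{-2/3})$ for $g=f$. Multiplying by $k$ and summing over the stages gives the two exponents.

## 5 Lower Bounds

**Theorem 2.** *Let $P$ be regular. There are constants $c>0$, $n_0$ and $T_0$ such that the following hold for every $\varepsilon$-sampler with $n\ge n_0$ and $\varepsilon\le c$. The sampler may depend on $P$.*

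*(a) For independent thresholds with $T=1$ and $m\ge2$,*
$$\mathbb EQ\ge c\min\{n^{1/4},\ \varepsilon^{-1/3}\}.$$

*(b) For independent thresholds with $2\le T\le cn^{1/3}$,*
$$\mathbb EQ\ge c\min\{T^2n^{1/3},\ T^3\varepsilon^{-1/2}\}.$$

*(c) For the shifted grid with fixed $T\ge T_0$, where $c$ and $n_0$ may also depend on $T$,*
$$\mathbb EQ\ge c\min\{n^{1/2},\ \varepsilon^{-1}\}.$$

At $\varepsilon=1/n$, parts (a) and (b) match Theorem 1 up to logarithmic factors, including the dependence on $T$. At the top of its range, part (b) forces a constant fraction of the data to be read.

All three parts use one principle. The output probabilities of a cheap algorithm have small second differences as the data distribution varies. The probabilities of $\Pi_D$ have large ones, at a different scale in each of the three cases.

**Theorem 3.** *Let $P$ be regular and $T$ fixed. For independent thresholds and large $n$, every $(1/10)$-solver has $\mathbb EQ\gtrsim\sqrt n$. There is a $(1/n)$-solver with $\mathbb EQ\lesssim\sqrt n\log^{3/2}n$, both for independent thresholds and for the shifted grid with $T\ge T_0$.*

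Theorems 1–3 give every entry of the table in Section 1.

## 6 Discussions and Conclusions

These results are consistent with the gap-dependent theorem of [2]. They show that its logarithmic dependence on $n$ cannot survive averaging over random thresholds, whatever algorithm is used. Since the root split is part of a tree, Theorem 2 also applies to any method that reproduces the distribution of a whole tree grown by these rules.

Tiwari et al. leave open a complexity bound that is independent of the dataset size. For random thresholds and regular data, Theorem 2 shows that such a bound on the expected cost must grow at least as a power of $1/\varepsilon$.

The way thresholds are randomized also matters. Independent thresholds smooth the law of the winner enough to reduce the exponent to $1/3$ or $1/4$. A random shift of a grid does not.

## Appendix A: Proofs

### A.1 Perturbation and concentration

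*Proof of Lemma 1.* Let $v,v'$ be nonnegative vectors. Let $\theta,\theta'$ be the coordinatewise squares of $v/\|v\|$ and $v'/\|v'\|$. Then
$$\|v'\|\,\|\theta-\theta'\|\le2\|v'\|\,\Big\|\frac v{\|v\|}-\frac{v'}{\|v'\|}\Big\|\le4\|v-v'\|.\tag{4}$$
The outer inequality also holds if one vector is zero and its $\theta$ is any point of the simplex.

Apply (4) to the square roots of the class masses on each side $E$ of $a$. This gives
$$0\le R\ell_{S,a}-\mu_R(a)=\sum_ER(E)\|\theta_R(E)-\theta_S(E)\|^2\le32K\sigma^2,$$
which is part 1.

Part 2 is immediate for different features. Otherwise write $M=M_S(a,b)$. Points between the thresholds contribute at most $4M$. To the left of both thresholds, the losses differ by at most $2\sqrt2\|\theta-\theta'\|$, where $\theta,\theta'$ are the two left predictions. The corresponding vectors of square-root masses are at squared distance at most $M$. By (4), this region contributes at most $128M$, and so does the region on the right.

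For part 3, use $|R(E)-S(E)|\le2\sigma\sqrt{S(E)}+\sigma^2$. If $\varphi$ is constant on each of $j$ such events that partition the space, Cauchy–Schwarz gives
$$|(R-S)\varphi|\le2\sigma\sqrt{j\,S\varphi^2}+j\sigma^2\|\varphi\|_\infty.$$
For a common feature, apply this to $\ell_{S,a}-\ell_{S,b}$ with $j=3K$ and use part 2. For different features, apply it to each loss with $j=2K$. Adding the remainder from part 1 proves the claim. The only events used are the four sides and the middle interval, intersected with each class. ∎

We use the Vapnik–Chervonenkis relative deviation inequalities [19, Theorem 5.1]. Let $S$ be an i.i.d. sample of size $k$ from $R$, and consider a class of events with shatter function $\mathbb S$. Each of
$$\sup_E\frac{R(E)-S(E)}{\sqrt{R(E)}}\qquad\text{and}\qquad\sup_E\frac{S(E)-R(E)}{\sqrt{S(E)}}$$
exceeds $x$ with probability at most $4\,\mathbb S(2k)e^{-kx^2/4}$. For our class, $\mathbb S(2k)\le mK(2k+1)^2$. Since $N\ge16$, it follows that
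$$\Pr\big(d(S,R)>\sigma_k/2\big)\le\delta:=N^{-20}\qquad(k\le n).\tag{5}$$

We also need a bound for a single pair of splits. For $D\sim R^n$ and a single event $E$, Chernoff's bound gives $\Pr(|\sqrt{D(E)}-\sqrt{R(E)}|>x)\le2e^{-nx^2}$. The maximum of $5K$ such deviations therefore has second moment $O(1/n)$ and fourth moment $O(1/n^2)$. Apply Lemma 1(3) with $R$ as the base distribution, and then Markov's inequality. If $\mu_R(a)<\mu_R(b)$, we obtain
$$\Pr(b\text{ beats }a\text{ under }D)\lesssim\frac{M_R(a,b)/n+1/n^2}{(\mu_R(b)-\mu_R(a))^2},\tag{6}$$
with a constant that depends only on $K$.

### A.2 Correctness of the coin

*Proof of Lemma 2.* Let $R\in\mathcal B(S)$. By Lemma 1, $H_R$ has the sign of $H_S$ on every decided cell. Thus $\lambda(R)\in[p,p+w]$, and the default is a certificate.

Consider a window that uses (2). Parts 1 and 3 of Lemma 1 give
$$|H_R-\chi-(R-S)\varphi|\le\xi\quad\text{on }J.$$
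Suppose $\kappa>0$; the other case is symmetric. Let $z$ be the zero of $\chi+(R-S)\varphi$ on the real line. Within $J$, the split $a$ wins for $s>z+\eta_J$ and loses for $s<z-\eta_J$. Since $H_R(s_0)<0<H_R(s_1)$, we also have $s_0-\eta_J\le z\le s_1+\eta_J$. The length of the winning set in $J$ is therefore within $\eta_J$ of $s_1-z=R\psi_J$.

The pair $(0,|J|)$ trivially has the same approximation property. Summing over the windows gives $|\lambda(R)-R\psi|\le\eta$, and (3) then gives $R\psi\in[3\eta,1-3\eta]$. Finally, $|\kappa|\ge120K\sigma^2\ge4/n$ and $|\varphi-S\varphi|\le4$. Hence $|\psi_J|\le1+n$ and $|\psi|\le4n$. ∎

Imagine that all pilots are drawn in advance, and let $\eta_k$ be the error computed at stage $k$.

**Lemma 3.** *For every $D$, the bias of Coin is within $N^{-10}$ of $\lambda(D)$. Given $D$ and the pilots, its expected cost is $O(L+\sum_kk\eta_k)$.*

*Proof.* Every certificate satisfies $\min(1,3\eta)\le r\le\min(1,6\eta)$. So $r'\le r$ whenever line 10 is reached.

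Condition on the pilots, which determine the sequence of accepted certificates. The continuation probabilities telescope, so the probability that the procedure is still running equals the current $r$. After stage $k$ we have $\eta\le2\eta_k$, and hence $r\le12\eta_k$. The next stage, or line 14, reads at most $4k$ points. The first stage reads $O(L)$ points, and if there is no stage then $n=O(L)$. This proves the cost bound.

For $R$ in the confidence set of a certificate, $R\alpha=[R\psi-3\eta]$ and $R\beta=[R\psi+3\eta]$. Suppose $R$ belongs to the confidence sets of two consecutive accepted certificates. (The initial certificate is valid for every $R$.) Then
$$|R\psi-R\psi'|\le\eta+\eta'\le3\eta-3\eta'.$$
The envelopes are therefore nested at $R$, which means that
$$0\le R(\alpha'-\alpha)\le r-r'.\tag{7}$$

By (5), except with probability $n\delta$, every pilot satisfies $d(S,D)\le\sigma_k/2$. Assume this. Then $D$ lies in every confidence set. Except with probability $\delta$, a fresh sample $S'$ at stage $k$ lies in the confidence sets of all stages up to $k$, and so satisfies (7).

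The probability of returning heads at an accepted stage is the expectation of $S'(\alpha'-\alpha)$ truncated to $[0,r-r']$. Without truncation, this expectation is $D(\alpha'-\alpha)$. Since $|\alpha'-\alpha|\le10n$, truncation changes it by at most $10n\delta$.

Line 14 contributes exactly $\lambda(D)-D\alpha$, because $D\alpha\le\lambda(D)\le D\beta$. The contributions telescope to $\lambda(D)$, with total error at most $11n^2\delta\le N^{-10}$. ∎

### A.3 The average certificate error

**Lemma 4.** *Let $P$ be regular, and let $S$ be a pilot with $d(S,P)\le\sigma=\sigma_k\le1$. The error $\eta$ computed for $a=(f,t)$ and $g$ satisfies*
$$\int_0^1\eta\,dt\lesssim\begin{cases}\sigma^{3/2}&\text{if }g\ne f,\\ \sigma^{4/3}&\text{if }g=f.\end{cases}$$

*Proof.* Since $\eta\le1$, we may assume that $\sigma$ is small. Write
$$H=H_P=\zeta_g^2-h,\qquad h=\mu_P(a)-\mu_g^*,\qquad\bar h=\bar\mu-\mu_g^*\ge h.$$
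We have $|\sqrt{M_S}-\sqrt{M_P}|\le\sqrt K\sigma$, and the marginal densities are bounded above and below. Therefore
$$\omega_S((g,s),(g,s'))\asymp\sigma\big(\sqrt{|s-s'|}+\sigma\big).\tag{8}$$
For $g\ne f$ we have $\omega(s)\asymp\sigma$.

Lemma 1 gives $|H-H_S|\le\omega$. Every cell containing a zero of $H$ is thus undecided, and decided cells carry the sign of $H$. As $H$ is continuous, every undecided cell meets
$$Z=\{s:|H(s)|\le2\omega(s)\}.$$
Cells have length $1/k\le\sigma^2$. Fix a large constant $B$, to be chosen below.

*Exceptional proposals.* In three cases we use only $\eta\le w$.

- If $h>\bar h-B\sigma$, then both $t$ and $Z$ lie within $O(\sigma)$ of $\{0,1\}$. These proposals contribute $O(\sigma^2)$.
- Suppose $g\ne f$ and $h\le B\sigma$. If $h<-B\sigma$, then $Z$ is empty. Otherwise $Z$ lies within $O(\sqrt\sigma)$ of $t_g$. The only critical value of $t\mapsto h$ is $\mu_f^*-\mu_g^*\ne0$, so the law of $h$ under uniform $t$ has bounded density near 0. The contribution is $O(\sigma^{3/2})$.
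- Suppose $g=f$ and $\sqrt h\le B\sigma^{2/3}$. Points of $Z$ satisfy $|\zeta_g^2-h|\lesssim\sigma\big((|\zeta_g|+\sqrt h)^{1/2}+\sigma\big)$. Hence both $t$ and $Z$ lie within $O(\sigma^{2/3})$ of $t_g$. The contribution is $O(\sigma^{4/3})$.

*Location of the windows.* For all remaining proposals, put $\rho=\sqrt h$. Put $\tau=\sigma/\rho$ if $g\ne f$, and $\tau=\sigma/\sqrt\rho$ if $g=f$. Note that $\sigma^2\lesssim\tau$. In this paragraph, implied constants do not depend on $B$.

The function $H$ has two zeros, where $\zeta_g=\pm\rho$. They are at distance $\asymp\rho$ from each other, and at distance $\asymp\bar h-h$ from the corresponding ends of $[0,1]$. The identity
$$\big||\zeta_g|-\rho\big|=\frac{|H|}{|\zeta_g|+\rho}$$
and the bounds on $\omega$ show that $Z$ lies within $O(\tau)$ of the zeros. Having removed the exceptional cases, we have $\tau\le\rho/B$. We also have $\tau\lesssim(\bar h-h)/B$. This follows from $\tau\lesssim\sigma$ when $h\ge\bar h/2$, and from $\tau\le\rho/B$ otherwise.

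Choose $B$ large. The undecided cells then form two clusters of diameter $O(\tau)$, one around each zero, and the longest gap separates them. Each window has its endpoints in decided cells of opposite signs. Moreover $p\gtrsim\bar h-h$ and $1-p-w\gtrsim\rho$, whereas $\sum_J\eta_J\le\sum_J|J|\lesssim\tau$. The second condition in (3) thus holds, and the returned error is at most $\sum_J\eta_J$.

*Error on a window.* The $C^2$ function $H$ is within $O(|J|^2)$ of its chord on $J$. By Lemma 1(3) and (8), the oscillation of $H_S-H$ on $J$ is $O(\sigma\sqrt{|J|}+\sigma^2)$. Hence $\xi\lesssim\tau^2+\sigma\sqrt\tau$. Since $|\kappa|\ge\omega(s_0)/|J|$, we get
$$\eta_J\lesssim\frac{\tau(\tau^2+\sigma\sqrt\tau)}{\omega(s_0)}.\tag{9}$$

If $g\ne f$, then (9) gives
$$\eta\lesssim\sigma^2h^{-3/2}+\sigma^{3/2}h^{-3/4}.$$
Here $h>B\sigma$, and $h$ has bounded density near 0. The integral over $t$ is therefore $O(\sigma^{3/2})$.

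If $g=f$, one of the zeros is $t$ itself. Points $s\in Z$ in its window satisfy $\rho|s-t|\lesssim\sigma\sqrt{|s-t|}+\sigma^2$. That window therefore has $\eta_J\le|J|\lesssim\sigma^2/\rho^2$. On the other window, $\omega(s_0)\gtrsim\sigma\sqrt\rho$. Using (9) there gives
$$\eta\lesssim\sigma^2\rho^{-2}+\sigma^{3/2}\rho^{-5/4}.$$
Since $\rho\asymp|t-t_f|$ and $\rho>B\sigma^{2/3}$, the integral is $O(\sigma^{4/3})$. ∎

### A.4 Proof of Theorem 1

Fix $D$. With exact coins, (1) shows that the proposals accepted in one round have sub-probability law $\Pi_D/(mT)$. By Lemma 3, the actual law differs from this by at most $mTN^{-10}$ in $L^1$. A round therefore accepts with probability at least $1/(2mT)$. After normalization, the output is within $2(mT)^2N^{-10}\le\varepsilon$ of $\Pi_D$.

Given $D$, the rounds are i.i.d. By Wald's identity, the expected cost is at most $2mT$ times that of one round.

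Now let $D\sim P^n$. Applying (5) to both $D$ and the pilot gives $d(S,P)\le\sigma_k$, except with probability $2\delta$. Average over the proposal and apply Lemmas 3 and 4. A coin with $g\ne f$ costs
$$O\Big(L+\sum_kk(L/k)^{3/4}\Big)=O(n^{1/4}L^{3/4}),$$
and a coin with $g=f$ costs
$$O\Big(L+\sum_kk(L/k)^{2/3}\Big)=O(n^{1/3}L^{2/3}).$$
The sums run over powers of two up to $n$, and we used $L\le n$. If $L>n$, each coin reads just $n$ points, which satisfies both bounds.

A round uses $(m-1)T$ coins of the first kind and $T-1$ of the second. This gives the stated costs. The operation count follows from Section 3.3. ∎

### A.5 A three-point inequality

Let $Pu=0$ and $|u|\le1$. Put $P_\pm=(1\pm u)P$, $P_0=P$ and $\|u\|^2=Pu^2$.

**Lemma 5.** *For any algorithm and any set $A$ of outputs, let $F_i$ be the probability of an output in $A$ when $D\sim P_i^n$. Then*
$$|F_++F_--2F_0|\le2\|u\|^2\,\mathbb EQ,\qquad(F_+-F_-)^2\le2\|u\|^2\,\mathbb EQ,$$
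*where the expectation is under the unperturbed distribution $P$.*

*Proof.* We may count only distinct points. Listed in the order read, they are an i.i.d. sequence $Z_1,Z_2,\dots$ observed up to a stopping time $Q\le n$. Let $\Lambda_\pm=\prod_{i\le Q}(1\pm u(Z_i))$. Then $\mathbb E\Lambda_\pm=1$ and $F_\pm=\mathbb E[\mathbf 1_A\Lambda_\pm]$. Also,
$$\sqrt{\Lambda_+\Lambda_-}\ge\prod_{i\le Q}(1-u(Z_i)^2)\ge1-V,\qquad V=\sum_{i\le Q}u(Z_i)^2.$$
Wald's identity gives $\mathbb EV=\|u\|^2\,\mathbb EQ$.

The variable $X=\Lambda_++\Lambda_--2$ has mean zero and is at least $-2V$. Thus $|\mathbb E\mathbf 1_AX|\le\mathbb E\max(-X,0)\le2\mathbb EV$, which is the first bound. For the second, Cauchy–Schwarz gives
$$(F_+-F_-)^2\le\tfrac14\big(\mathbb E|\Lambda_+-\Lambda_-|\big)^2\le\mathbb E\big(\sqrt{\Lambda_+}-\sqrt{\Lambda_-}\big)^2\le2\mathbb EV.\qquad∎$$

Let $q_i(a)$ be the probability that $a$ loses, given that it is a candidate, when $D\sim P_i^n$. For both threshold schemes, the averaged law of the winner has density $T(1-q_i(a))$. Since $q_-\ge0$, Lemma 5 shows that every $\varepsilon$-sampler satisfies
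$$\mathbb EQ\ge\frac{T\int_A(q_+(a)-2q_0(a))\,da-4\varepsilon}{2\|u\|^2}.\tag{10}$$

Write $\ell_a=\ell_{P,a}$ and $\mu_\pm=\mu_{P_\pm}$. We have $d(P,P_\pm)\le\|\sqrt{1\pm u}-1\|\le\|u\|$. Lemma 1(1) then gives
$$\mu_\pm(a)-\mu_\pm(b)=\mu_P(a)-\mu_P(b)\pm P[u(\ell_a-\ell_b)]+O(\|u\|^2).\tag{11}$$

**Lemma 6.** *Let $P$ be regular. Let $a_0\ne b_0$ be splits with $\mu_P(a_0)=\mu_P(b_0)<\bar\mu$, and take $u=h(\ell_{a_0}-\ell_{b_0})$. There are constants $c_0,C_0>0$, depending on $P,a_0,b_0$, with the following property. Suppose that*

- *$C_0n^{-1/2}\le h\le c_0$;*
- *$a,b$ are obtained from $a_0,b_0$ by moving the thresholds by at most $c_0$;*
- *$|\mu_P(a)-\mu_P(b)|\le c_0h$.*

*Then $b$ beats $a$ with probability at least $0.95$ when $D\sim P_+^n$, and $a$ beats $b$ with probability at least $0.95$ when $D\sim P_-^n$.*

*Proof.* The function $u_0=\ell_{a_0}-\ell_{b_0}$ has mean zero. Each of the two splits makes two distinct predictions, since its impurity is below $\bar\mu$. The density is positive and the partitions differ, so the predictions of $a_0$ and $b_0$ differ with positive probability. Distinct points of the simplex give different losses for some class. Hence $v=Pu_0^2>0$.

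By Lemma 1(2), $P[u_0(\ell_a-\ell_b)]\ge3v/4$ when $c_0$ is small. After decreasing $c_0$ further, (11) gives $\pm(\mu_\pm(a)-\mu_\pm(b))\ge hv/4$. Now apply (6) with $C_0$ large. ∎

### A.6 Proof of Theorem 2

Let $f$ be the feature with the smallest minimum. In each part, $\gamma>0$ is a small constant and $C_1$ is a large constant chosen after $\gamma$. The constants $c$ and $n_0$ are chosen last, so that the scale $h$ is as small as required.

**(a)** Let $g$ have the second smallest minimum. Choose $t_0<t_f$ with $\mu_P(f,t_0)=\mu_g^*$. The curve for $f$ has negative slope at $t_0$. Use Lemma 6 with $a_0=(f,t_0)$ and $b_0=(g,t_g)$, and set
$$h=C_1\max\{n^{-1/2},\varepsilon^{2/3}\},\qquad A=\{f\}\times[t_0+\gamma h,\ t_0+2\gamma h].$$
For $a\in A$ and every $s$,
$$\mu_P(g,s)-\mu_P(a)\asymp\gamma h+(s-t_g)^2.$$
For small $\gamma$, Lemma 6 applies whenever $|s-t_g|\le\sqrt{\gamma h}$. Hence $q_+(a)\ge\sqrt{\gamma h}$.

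All remaining features are worse than $a$ by a constant. So (6) gives
$$q_0(a)\lesssim\frac1n+\int\frac{ds}{n(\gamma h+(s-t_g)^2)^2}\lesssim\frac1{n(\gamma h)^{3/2}}.$$
For large $C_1$, this makes $q_0(a)\le\sqrt{\gamma h}/4$. The numerator of (10) is then at least $(\gamma h)^{3/2}/2-4\varepsilon\gtrsim h^{3/2}$. Since $\|u\|^2\asymp h^2$, we obtain $\mathbb EQ\gtrsim h^{-1/2}$.

**(b)** Set
$$h=C_1\max\{n^{-1/3},\sqrt\varepsilon/T\},\qquad A=\{f\}\times[t_f,\ t_f+\gamma h].$$
By the choice of $c$, we may assume $Th\le1$. Let $\theta^-(t)$ and $\theta^+(t)$ be the left and right predictions of $(f,t)$ under $P$. Put $\nu=\theta^-(t_f)-\theta^+(t_f)$. This vector is nonzero and its coordinates sum to zero, so $\operatorname{Var}(\langle\nu,y\rangle\mid x_f)$ is bounded below.

With $W=\{t_f+h\le x_f<t_f+2h\}$, define
$$u=Bh\,\langle\nu,\ y-\mathbb E[y\mid x_f]\rangle\,\mathbf 1_W,$$
where $B$ is a large constant chosen before $\gamma$. Then $Pu=0$ and $\|u\|^2\lesssim B^2h^3$. Also $|u|\le1$ for small $h$.

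Take $a=(f,t)\in A$, and take $b=(f,s)$ with $s\in[t_f+2h,t_f+3h]$. On $W$,
$$\ell_a-\ell_b=2\langle\theta^-(s)-\theta^+(t),\,y\rangle+\text{constant}.$$
The vector $\theta^-(s)-\theta^+(t)$ tends to $\nu$ as $h\to0$, so $P[u(\ell_a-\ell_b)]\gtrsim Bh^2$. In contrast, $|\mu_P(a)-\mu_P(b)|\lesssim h^2$. For large $B$ and small $h$, (11) therefore gives
$$\mu_+(a)-\mu_+(b)\ge h^2.$$
Since $M_{P_+}(a,b)\lesssim h$, (6) shows that $b$ beats $a$ under $D\sim P_+^n$ with probability $1-O(1/(nh^3))\ge1/2$.

Let $X\le h$ be the measure of those $s\in[t_f+2h,t_f+3h]$ for which $(f,s)$ beats $a$ under $D$. Then $\mathbb E_+X\ge h/2$. As $(T-1)X\le1$,
$$q_+(a)\ge\mathbb E_+\big[1-(1-X)^{T-1}\big]\ge\tfrac12(T-1)\,\mathbb E_+X\ge Th/8.$$

To bound $q_0(a)$, consider a rival $(f,s)$ and put $\rho=|s-t_f|$. Let $\rho_0=C(\gamma h+n^{-1/3})$, with $C$ large and depending only on $P$. If $\rho\ge\rho_0$, the rival's gap is $\gtrsim\rho^2$ and $M_P\lesssim\rho$. By (6), it beats $a$ with probability $O(1/(n\rho^3))$. A rival on another feature does so with probability $O(1/n)$. A union bound gives
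$$q_0(a)\lesssim T\Big(\rho_0+\frac1{n\rho_0^2}+\frac1n\Big)\lesssim T(\gamma h+n^{-1/3}).$$
Choose $\gamma$ small and then $C_1$ large, so that $q_0(a)\le Th/32$. The numerator of (10) is at least $\gamma T^2h^2/16-4\varepsilon\gtrsim T^2h^2$. Hence $\mathbb EQ\gtrsim T^2/h$, as claimed.

**(c)** For $T\ge T_0$, choose $t_0<t_f<t_0+1/T$ with $\mu_P(f,t_0)=\mu_P(f,t_0+1/T)$. Take $T_0$ large enough that this common value is below $\bar\mu$ and below every other feature's minimum. Use Lemma 6 with these two splits, and set
$$h=C_1\max\{n^{-1/2},\varepsilon\},\qquad A=\{f\}\times[t_0+\gamma h,\ t_0+2\gamma h].$$
If $a=(f,t)\in A$ is a candidate, then so is $b=(f,t+1/T)$, and $\mu_P(b)-\mu_P(a)\asymp\gamma h$. Every other candidate is worse than $a$ by a constant that depends on $T$.

Lemma 6 gives $q_+(a)\ge1/2$, and (6) gives $q_0(a)\le1/8$ for large $C_1$. Thus (10) yields $\mathbb EQ\gtrsim1/h$. ∎

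### A.7 Proof of Theorem 3

*Lower bound.* Fix a level strictly between $\max_f\mu_f^*$ and $\bar\mu$. Select two of the $mT$ candidates, say $a$ on feature $f$ and $b$ on feature $g$, where possibly $f=g$. Choose $a_0=(f,t_0)$ and $b_0=(g,s_0)$ at this level, with $t_0<t_f$ and $s_0>t_g$. Apply Lemma 6 with $h=C_0n^{-1/2}$.

With probability $\gtrsim h$ over the thresholds, all of the following hold:

- $a$ and $b$ lie in small fixed neighborhoods of $a_0$ and $b_0$;
- $|\mu_P(a)-\mu_P(b)|\le c_0h$;
- all other thresholds are so close to 0 that their impurities exceed those of $a$ and $b$ by a constant.

Indeed, the conditions on $a$ and on the other thresholds have constant probability. Given $a$, the threshold of $b$ may range over an interval of length $\gtrsim h$.

Fix such thresholds. For large $n$, Lemma 6 and (6) show that $a$ wins with probability at least $0.9$ under $P_-$, and at most $0.1$ under $P_+$. The probabilities that the solver returns $a$ therefore differ by at least $0.6$. Lemma 5 gives a conditional expected cost $\gtrsim h^{-2}$. Averaging over the thresholds gives $\mathbb EQ\gtrsim h^{-1}\asymp\sqrt n$.

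*Upper bound.* Take $\varepsilon=1/n$ and draw pilots of the sizes used in Algorithm 1. Stop when one candidate has pilot impurity more than $120K\sigma_k$ below all the others, and return it. If this never happens, read all of $D$. By Lemma 1 and (5), this is a $(1/n)$-solver.

If $d(S,P)\le\sigma_k$, the procedure stops unless the best candidate under $P$ has a rival within $240K\sigma_k$. For independent thresholds, this has probability $O(\sigma_k\log(2/\sigma_k))$. To see this, use the coordinates $\zeta_f,\zeta_g$. A set of the form $\{|x^2-x'^2-h|\le C\sigma\}$ in a bounded square has area $O(\sigma\log(2/\sigma))$, uniformly in $h$.

For the shifted grid, the best candidate lies in the interval $[t_0,t_0+1/T]$ from the proof of Theorem 2(c). It has such a rival only when it is within $O(\sigma_k)$ of an endpoint, which has probability $O(\sigma_k)$.

In both cases,
$$\mathbb EQ\lesssim L+\sum_kk\sigma_k\log n\lesssim\sqrt n\log^{3/2}n.\qquad∎$$

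## Appendix B: Limitations

**Theoretical limitations.** The upper bounds concern one node, Gini impurity and known feature ranges. Their constants depend on the regular distribution, and we do not prove uniform bounds over the nodes of a deep tree. The upper and lower bounds differ by logarithmic factors. We do not claim that the dependence on $\varepsilon$ in Theorem 2 is tight. The lower bounds concern random thresholds and do not apply to a fixed deterministic grid with positive gaps.

**Practical limitations.** All costs are expectations. For fixed $T$, most threshold draws are much cheaper for a solver than the average. The constants in CoinSplit are large, and we have not evaluated it experimentally.
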